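# Extremal optimal alignments of nearly identical sequences: a limit law at vanishing mutation and deletion rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the highest and the lowest longest common subsequence alignment of two random sequences of length $n$ that have a common ancestor. Lember, Matzinger and Vollmer proved that, for sufficiently related sequences, these alignments are $O(\ln n)$ apart once a short terminal window is removed. They conjectured that the removal is unnecessary. We show that it is necessary for nearly identical sequences.

Fix the alphabet, keep the letter probabilities bounded away from zero, and let the deletion probability be $\delta=n^{-\beta}$ and the mutation probability $O(\delta)$. For every $0<\beta<1$, the Hausdorff distance between the extremal alignments is polynomially large in probability, although the restricted distance stays bounded. For $1/5<\beta<1$ we find its limit law. Its order is then $n^{\min\{\beta,(1-\beta)/2\}}$, which peaks at $n^{1/3}$, and the window that must be removed has length of order $\sqrt{n\delta}$. We also show that the logarithmic order of the restricted distance is optimal for fixed small rates with $\delta>0$. The conjecture for a single fixed model is not decided here.

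## 1. Introduction

Let $\mathcal A$ be an alphabet of $K\ge2$ letters, and let $X=X_1\dots X_n$ and $Y=Y_1\dots Y_n$ be strings over it. An *alignment* is a list of pairs $(i_1,j_1),\dots,(i_k,j_k)$, strictly increasing in both coordinates, with $X_{i_\nu}=Y_{j_\nu}$ for all $\nu$. The largest possible $k$ is the length $L_n$ of a longest common subsequence (LCS), and alignments of this length are *optimal*. Among them there is a highest one, $H$, and a lowest one, $L$. Lember, Matzinger and Vollmer [6] proposed the distance between $H$ and $L$ as a measure of homology. The idea was applied to bacterial genes in [5].

The model of [6] is the following. An i.i.d. ancestor sequence is copied twice. In each copy, independently, every letter mutates according to a transition matrix and is then deleted with probability $\delta$. The *related* sequences $X$ and $Y$ are the first $n$ surviving letters of the two copies.

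Under an entropy condition expressing strong relatedness, it is proved in [6] that $H$ and $L$ are $O(\ln n)$ apart, except in the last $O(\sqrt{n\ln n})$ columns. There is no exception if the length of the ancestor is fixed and the lengths of $X$ and $Y$ are random. The authors conjecture that the exception can be dropped for equal lengths too.

We show that it reflects a real effect, which can be computed when the sequences are nearly identical.

**Example.** Let the ancestor be ACCCGTAGTCAT. Suppose that nothing mutates and that only the letters CCC of the second copy are deleted. With $n=9$,
$$X=\text{ACCCGTAGT},\qquad Y=\text{AGTAGTCAT}.$$
The last three letters of $Y$ have no relatives in $X$. There are two optimal alignments. Both begin with $(1,1),(5,2),(6,3),(7,4),(8,5)$, and they end with $(9,6)$ and $(9,9)$, respectively. Their distance is 3, the number of spare letters.

In general, one of the sequences, say $Y$, has $D\approx\sqrt{n\delta}$ spare letters at its end. Matching letters of $X$ greedily to unrelated letters of $Y$ uses on average $K$ letters of $Y$ for each letter of $X$. So the last $D/(K-1)$ letters of $X$ can all be matched by giving up the homology. An optimal alignment has to give it up before the first letter in this range that lacks an identical relative. Up to that letter, it may choose freely when to do so. The rarer such letters are, the wider the choice.

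### 1.1. The organization of the paper and the main results

#### 1.1.1. The model and the distances

The model may depend on $n$, but $K$ and a number $\kappa>0$ are fixed. Let $U,V$ be the two mutated copies of an ancestor letter, and let $\pi$ be their common law. We always assume that $\delta>0$ and that $\pi$ gives every letter probability at least $\kappa$. Put
$$\theta:=\delta+(1-\delta)P(U\ne V),\qquad \sigma:=\sqrt{n\delta},\qquad s_n:=\min\{\sigma,1/\theta\}.$$
Thus $\theta\ge\delta$ is the probability that a letter of $X$ has no identical relative in the second copy.

Let $h_n$ be the Hausdorff distance between $H$ and $L$ in the maximum norm. This is the largest distance from a point of one alignment to the other alignment. In the *restricted* distance $h_o$ of [6], the maximum is taken only over points with first coordinate at most $n(1-\alpha_n)$. There, $n\alpha_n$ is of order $\sqrt{n\ln n}$.

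All models with small $\theta$ satisfy the assumption of [6, Theorem 1.1]. In the notation of that paper, $\gamma_{\tt R}\ge1-\theta$, $\bar p\le1-\kappa$, $q\bar q\le1$ and $\rho\le2$. The expression required to be negative is therefore at most $(1-\theta)\log_2(1-\kappa)+\theta+2\,\mathrm{Ent}(\theta)$, where Ent is the binary entropy.

We call a random variable $Z_n$ *at most of order* $a_n$ if $Z_n/a_n$ is tight. It is *at least of order* $a_n$ if $\lim_{\varepsilon\downarrow0}\limsup_nP(Z_n<\varepsilon a_n)=0$. Below, $\xi$ is standard normal and $\zeta$ is an independent exponential variable with mean 1.

#### 1.1.2. The main results

**Theorem 1.1.** *Assume that $\sigma/\ln^2n\to\infty$ and $\theta^2\sigma\ln^2n\to0$. Then*
$$\sup_{x\ge0}\Big|P(h_n>x)-P\Big(\min\Big\{\sqrt{2n\delta}\,|\xi|,\ \frac{K-1}{\theta}\,\zeta\Big\}>x\Big)\Big|\to0 .$$

The lower bound of order $s_n$ holds in a much wider range.

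**Theorem 1.2.** *Assume that $\sigma/\ln^2n\to\infty$ and $\theta\ln n\to0$. Then $h_n$ is at least of order $s_n$ and at most of order $s_n+(\sqrt\sigma+\theta\sigma)\ln n$.*

Substituting a power of $n$ for $\delta$ gives the following picture.

**Corollary 1.1.** *Let $\delta=n^{-\beta}$ and $\theta/\delta\to\lambda<\infty$.*

1. *If $1/3<\beta<1$, then $n^{-(1-\beta)/2}h_n\Rightarrow\sqrt2\,|\xi|$.*
2. *If $\beta=1/3$, then $n^{-1/3}h_n\Rightarrow\min\{\sqrt2\,|\xi|,(K-1)\zeta/\lambda\}$.*
3. *If $1/5<\beta<1/3$, then $n^{-\beta}h_n\Rightarrow(K-1)\zeta/\lambda$.*
4. *If $0<\beta\le1/5$, then $h_n$ is at least of order $n^\beta$ and at most of order $n^{(1-3\beta)/2}\ln n$.*

So the full distance is not a monotone measure of relatedness. As $\beta$ increases from $1/5$ to $1/3$, the sequences become more alike and their extremal alignments move further apart. The restricted distance behaves quite differently.

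**Theorem 1.3.** *There are $\theta_0,c_1,C>0$, depending only on $K$ and $\kappa$, with the following property. Let $\theta\le\theta_0$, where the model may be fixed. Let $\alpha_n\le1/2$ and $n\alpha_n/(\sigma+\ln n)\to\infty$. Then, with probability tending to one,*
$$c_1\frac{\ln n}{\ln(1/\delta)}-1\le h_o\le C\Big(1+\frac{\ln n}{\ln(1/\theta)}\Big).$$
*The same bounds hold for the full distance between the extremal alignments of the random-length sequences produced by $\lfloor n/(1-\delta)\rfloor$ ancestor letters.*

**Theorem 1.4.** *Under the assumptions of Theorem 1.1, if $n\alpha_n=o(\sigma)$, then $h_o$ is at least of order $s_n$.*

Theorem 1.3 shows that the order $\ln n$ in [6, Theorems 1.1 and 1.3] cannot be improved. In the setting of Corollary 1.1, it also shows that the restricted distance of [6] is bounded, while the full distance is a power of $n$. Under the assumptions of Theorem 1.1, Theorems 1.3 and 1.4 identify $\sqrt{n\delta}$ as the order of the window that has to be removed.

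Two limitations should be noted. Theorems 1.1, 1.2 and 1.4 need rates that tend to zero. They exclude a logarithmic bound on $h_n$ that is uniform over the models of [6], but they do not decide the conjecture for one fixed model. Also, we do not determine the exponent of $h_n$ for $\beta<1/5$.

The closest earlier work, besides [6], is that of Ganesh and Sy [4]. For edit distance at small constant error rates, they show that an optimal alignment can be found within $O(\ln n)$ of the true one. Their sequences end at homologous positions, so there is no terminal effect. The decomposition into excursions in Section 4 is the one they use, and a similar idea underlies [6]. The use of leftmost embeddings goes back to Chvátal and Sankoff [2]. For independent sequences, a lower bound on the probability of macroscopic non-uniqueness is given in [1]. We know of no earlier limit law for the distance between extremal alignments.

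Section 2 introduces paths and the homologous path. Section 3 bounds alignments that stay on one side of the homologous path. Section 4 treats the bulk of the sequences and proves Theorem 1.3. Section 5 describes all optimal alignments in the terminal window. The remaining theorems are proved in Section 6.

## 2. Preliminaries

Constants depend only on $K$ and $\kappa$ unless stated otherwise, and $n$ is large. We write $X(i,i']$ for $X_{i+1}\dots X_{i'}$.

### Extremal alignments and paths

By [6, Proposition 2.1 and the discussion following it], the $\nu$th pair $(i_\nu,j_\nu)$ of any optimal alignment satisfies
$$i^H_\nu\le i_\nu\le i^L_\nu,\qquad j^L_\nu\le j_\nu\le j^H_\nu. \tag{2.1}$$
Exchanging $X$ and $Y$ reflects the plane and interchanges $H$ and $L$. In particular, it preserves $h_n$.

A *path* is a lattice path with steps $(1,0)$, $(0,1)$ and $(1,1)$. A diagonal step into $(i,j)$ is allowed only if $X_i=Y_j$, and $(i,j)$ is then a *match*. The matches of a path form an alignment, and every alignment arises in this way.

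A path is *optimal* if it has the most matches among paths with the same endpoints. Equivalently, it leaves the fewest letters of $X$ unmatched. Every piece of an optimal path is optimal.

### The homologous path

We regard $X$ and $Y$ as prefixes of the two infinite copies. Discard the ancestor letters deleted from both copies, and call the others *sites* $1,2,\dots$. Independently, each site is *joint*, *$X$-only* or *$Y$-only*, with probabilities $\frac{1-\delta}{1+\delta}$, $\frac{\delta}{1+\delta}$ and $\frac{\delta}{1+\delta}$. The pairs $(U_a,V_a)$ of mutated letters at the sites are i.i.d. and independent of these types.

A site is *clean* if it is joint and $U_a=V_a$. Otherwise it is a *defect*, which has probability at most $2\theta$. A letter of $X$ is *bad* if its site is a defect.

Let $x_a$ and $y_a$ count the letters of $X$ and $Y$ at the first $a$ sites. The points $\Pi_a=(x_a,y_a)$, $a\ge0$, form the *homologous path* $\Pi$. To *follow* $\Pi$ means to match the letters at the clean sites. This leaves at most one letter of each sequence unmatched per defect.

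Let $\varphi(i)=y_a$, where $a$ is the site of $X_i$. Define $\psi(j)$ symmetrically.

The $i$th *block* consists of the site of $X_i$ and the $Y$-only sites immediately before it. The blocks are i.i.d. Each letter of $X$ is bad with probability $\theta$ and is at an $X$-only site with probability $\delta$. The number of $Y$-only sites in a block is independent of the last site of the block. It is geometric, with mean $\delta$ and variance $\delta(1+\delta)$.

Hence $i-\varphi(i)$ is a centred random walk whose steps have variance $2\delta$ and third absolute moment $O(\delta)$. The Berry–Esseen theorem [3, XVI.5] gives
$$\sup_x\Big|P\big(i-\varphi(i)\le x\sqrt{2\delta i}\big)-P(\xi\le x)\Big|\le\frac{C}{\sqrt{\delta i}},\qquad \max_dP\big(i-\varphi(i)=d\big)\le\frac{2C}{\sqrt{\delta i}}. \tag{2.2}$$

A pair $(i,j)$ is *upper* if $j>\varphi(i)$, that is, if the site of $Y_j$ comes after that of $X_i$. It is *lower* if $i>\psi(j)$. A *contact* of a path is an index $a\ge0$ such that the path visits $\Pi_a$.

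**Lemma 2.1.** *Consider the piece of a path between consecutive contacts $a<a'$. If $a'-a>2$, then its matches are all upper or all lower. If the path ends above $\Pi$, then all matches after its last contact are upper.*

*Proof.* In column $i$, the path $\Pi$ occupies an interval of heights $[\varphi(i),\tau(i)]$, and $\varphi(i+1)\le\tau(i)+1$. So one step cannot lead from a point above $\Pi$ to a point below it. Also, a diagonal step that starts or ends above $\Pi$ gives an upper match. The symmetric statements hold below $\Pi$. Finally, if $a'-a>2$, the piece has more than one step, so it has a vertex off $\Pi$. ∎

## 3. One-sided alignments: the $E$-event

The next lemma says that an alignment lying above $\Pi$ uses about $K$ letters of $Y$ for each letter of $X$, despite the dependence between the sequences. In (E2) and (E3), the indices satisfy $0\le i\le i'\le2n$ and $0\le j\le j'\le2n$. We put $t=i'-i$ and $u=j'-j$, and read $k\ln(et/k)$ as 0 when $k=0$.

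**Lemma 3.1.** *There is $C_0\ge1$ such that the event $E_n$ on which (E1)–(E4) hold has probability tending to one, uniformly in the model.*

**(E1)** *Any $s$ consecutive sites among the first $4n$ contain at most $C_0(\theta s+\ln n)$ defects.*

**(E2)** *If an alignment of $X(i,i']$ and $Y(j,j']$ consists of upper pairs and leaves $k$ letters of $X(i,i']$ unmatched, then*
$$Kt-u\le C_0\Big(k+\sqrt{(t+u)\big(k\ln(et/k)+\ln n\big)}\Big).$$
*The same holds for lower pairs, with $X$ and $Y$ exchanged.*

**(E3)** *If $j+r-i>\varphi(r)$ for all $r\in(i,i']$, and $u\ge Kt+C_0\sqrt{(t+u)\ln n}$, then $X(i,i']$ is a subsequence of $Y(j,j']$.*

**(E4)** *Every letter occurs among the last $C_0\ln n$ letters of $Y(0,n]$.*

*Proof.* A binomial variable with mean $\mu$ exceeds $x\ge6\mu$ with probability at most $2^{-x}$. A union bound gives (E1). The probability that (E4) fails is at most $K(1-\kappa)^{\lfloor C_0\ln n\rfloor}$.

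We use the Azuma–Hoeffding inequality: a sum of $u$ martingale differences bounded by $1/\kappa$ exceeds $z$ in absolute value with probability at most $2e^{-\kappa^2z^2/(2u)}$.

Put $w_r=1/\pi(X_r)$. These variables are i.i.d., bounded by $1/\kappa$, and have mean $K$. Hence, with probability tending to one, for all $i,i'$,
$$\Big|\sum_{r\in(i,i']}w_r-Kt\Big|\le\kappa^{-1}\sqrt{8t\ln n}. \tag{3.1}$$

Now condition on the types of all sites, and fix a set $J\subset(i,i']$ that omits $k$ indices. Scan $q=j+1,\dots,j'$. The *target* at step $q$ is the smallest element $r$ of $J$ not yet matched. The step is *active* if a target exists and $q>\varphi(r)$. At an active step we match $r$ if $Y_q=X_r$. Put
$$M=\sum_{q\text{ active}}\big(w_r\mathbf 1\{Y_q=X_r\}-1\big).$$

The target, and at an active step also its letter $X_r$, are determined by the sites before that of $Y_q$. The letter $Y_q$ is independent of those sites and has law $\pi$. So $M$ is a sum of $u$ martingale differences bounded by $1/\kappa$.

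There are at most $(et/k)^k$ choices of $J$, and at most $(2n+1)^5$ choices of $i,i',j,j',k$. Thus, with probability tending to one, all these scans satisfy
$$|M|\le\kappa^{-1}\sqrt{2u\big(k\ln(et/k)+7\ln n\big)}. \tag{3.2}$$

For (E2), let $J$ be the set of matched indices. The scan always takes the earliest upper match available, so by induction it matches all of $J$. Then $\sum_{r\in J}w_r\le u+M$. The omitted indices have total weight at most $k/\kappa$, so (3.1) and (3.2) give the claim. The statement for lower pairs follows by symmetry.

For (E3), take $J=(i,i']$. When the target is $r$, we have $q\ge j+r-i>\varphi(r)$. If the scan does not match all of $J$, then all $u$ steps are active, and so $u<\sum_{r\in J}w_r+|M|$. By (3.1) and (3.2), this contradicts the assumption on $u$ if $C_0$ is large. ∎

From now on $C_0\theta\le1/2$. Every site without a letter of $X$ is a defect. So (E1) implies, within the first $4n$ sites, that
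$$\text{consecutive sites carrying at most $t$ letters of $X$ contain at most $2C_0(\theta t+\ln n)$ defects.} \tag{3.3}$$

## 4. Optimal paths in the bulk

### 4.1. The contacts are frequent

**Lemma 4.1.** *There are constants $\theta_0$ and $C_1\ge C_0$ such that, with $\ell=\lceil C_1\ln n\rceil$, the following holds on $E_n$ whenever $\theta\le\theta_0$. Let $\Gamma$ be an optimal path in $[0,2n]^2$ from the origin to $\Pi_{\bar a}+(0,d)$ or to $\Pi_{\bar a}+(d,0)$, where $d\ge0$. Then consecutive contacts of $\Gamma$ differ by at most $\ell$, and its last contact is at least $\bar a-\max\{\ell,3d\}$.*

*Proof.* By Lemma 2.1 and symmetry, it suffices to prove the following. If an optimal path from $\Pi_a$ to $\Pi_{a'}+(0,d)$ has only upper matches, then $s:=a'-a\le\max\{\ell,3d\}$.

Let $\varepsilon\in(0,1/4)$. Choose $\theta_0$ and $C_1$ so that $C_0(\theta_0s+\ln n)\le\varepsilon s$ for all $s\ge\ell$.

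Suppose that $s>\max\{\ell,3d\}$. By (E1), the sites in $(a,a']$ contain at most $\varepsilon s$ defects. Comparison with following $\Pi$ shows that the path leaves $k\le\varepsilon s$ letters of $X$ unmatched. Its horizontal and vertical extents satisfy $(1-\varepsilon)s\le t\le s$ and $u\le4s/3$. Since $K\ge2$, (E2) gives
$$2(1-\varepsilon)-\tfrac43\le C_0\Big(\varepsilon+\sqrt{3\big(\varepsilon\ln(e/\varepsilon)+\varepsilon\big)}\Big).$$
This is false once $\varepsilon$ is small enough. ∎

Let $R$ be the largest number of defects in $2\ell$ consecutive sites among the first $4n$. By the choice just made, $R<\ell/2$ on $E_n$.

**Lemma 4.2.** *In the setting of Lemma 4.1, let $\Gamma$ and $\Gamma'$ be two optimal paths whose last contacts are at least $c\ge\ell$.*

*(a) If the sites in $(c-\ell,c+\ell]$ are clean, then both paths visit $\Pi_c$.*

*(b) Every match $(i,j)$ of $\Gamma$ with $i+j\le x_c+y_c$ is within distance $4R+2$ of a match of $\Gamma'$.*

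*Proof.* (a) Otherwise, one of the paths has consecutive contacts $a<c<a'$ with only clean sites between them. The two strings between $\Pi_a$ and $\Pi_{a'}$ are then equal. The only optimal path there is the diagonal, which visits $\Pi_c$. This is a contradiction.

(b) Let $b\le c$ be the first site with $x_b+y_b\ge i+j$. On each of the two paths choose contacts $a<b\le a'$ with $\ell\le a'-a\le2\ell$. This is possible by Lemma 4.1.

By comparison with following $\Pi$, each of the two resulting pieces has at most $2R$ non-diagonal steps. So the difference of the two coordinates stays, along each piece, within $3R$ of $y_b-x_b$.

The piece of $\Gamma$ contains $(i,j)$. The piece of $\Gamma'$ contains a match, because $2R<\ell$. It therefore contains a match $(i',j')$ with $|i'+j'-i-j|\le2R+2$. Since $|(j'-i')-(j-i)|\le6R$, the claim follows. ∎

### 4.2. Proof of Theorem 1.3

Let $\Pi_{\bar a}$ be the last vertex of $\Pi$ in $[0,n]^2$. Then $\bar a\ge n$, and $(n,n)$ equals $\Pi_{\bar a}+(0,d)$ or $\Pi_{\bar a}+(d,0)$. Here $d\le|n-\varphi(n)|+|n-\psi(n)|$, so $d$ is at most of order $\sigma$.

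Put $c=\bar a-\max\{\ell,3d\}$. On $E_n$, the last contact of every optimal path is at least $c$. With probability tending to one, $c\ge n/2$ and $n\alpha_n>4d+2\ell$.

**The upper bound.** An optimal path has a contact in $[c-\ell,c]$, and its first coordinate is at least $n-4d-2\ell$. Every match counted in $h_o$ comes before this contact. By Lemma 4.2(b), $h_o\le4R+2$. Moreover,
$$P(R\ge r)\le4n\,2^{2\ell}(2\theta)^r,$$
which tends to zero for $r=\lceil C\ln n/\ln(1/\theta)\rceil$ with $C$ large.

**The lower bound.** Fix a letter 0 and put $r=\big\lfloor\ln n/\big(4\ln(4/(\kappa^2\delta))\big)\big\rfloor$. We may assume $r\ge1$. Consider the following pattern of consecutive sites:

- $2\ell$ clean sites;
- $r$ clean sites with letter 0;
- $r$ $X$-only sites with letter 0;
- $2\ell$ clean sites.

After decreasing $\theta_0$, the probability of this pattern at a given place is at least $e^{-16\theta\ell}(\kappa^2\delta/4)^r\ge n^{-1/2}$. The first $n/4$ sites contain at least a constant times $n/\ln n$ disjoint places. So the pattern occurs there with probability tending to one.

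By Lemma 4.2(a), every optimal path visits the midpoints of the two clean stretches of length $2\ell$. Between these midpoints, $X$ reads $z0^{2r}z'$ and $Y$ reads $z0^rz'$, for some words $z,z'$.

Hence there are two optimal alignments with a common $\nu$th pair $(i_0,j_0)$, the end of $z$, whose next $r$ pairs are, respectively,
$$(i_0+s,\ j_0+s)\qquad\text{and}\qquad(i_0+r+s,\ j_0+s),\qquad 1\le s\le r.$$
Take $s=\lceil r/2\rceil$. By (2.1), $H$ has a point $(i,j)$ with $i\le i_0+s$ and $j\ge j_0+s$. Again by (2.1), every point of $L$ has second coordinate at most $j_0$ or first coordinate greater than $i_0+r$. Thus $h_o\ge r/2$, which gives the lower bound.

**Random lengths.** The endpoint is now a vertex $\Pi_{\bar a}$, and $n/2\le\bar a\le2n$ with probability tending to one. Both arguments apply with $c=\bar a$, and Lemma 4.2(b) covers all matches. ∎

## 5. Optimal paths in the terminal window

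In this section we assume
$$\sigma/\ln^2n\to\infty,\qquad\theta\ln n\to0. \tag{5.1}$$
Fix $A\ge1$. Constants in $O(\cdot)$ may now depend on $A$. Put
$$T=\lceil10A\sigma\rceil,\qquad m=n-T,\qquad D=m-\varphi(m),\qquad \eta=(\sqrt\sigma+\theta\sigma)\ln n.$$
By (5.1), $\eta=o(\sigma)$. Also $\ell=O(\eta)$.

Let $c$ be the site of $X_m$, so that $\Pi_c=(m,m-D)$. The blocks after the $m$th are independent of $D$. We work on the event
$$\Omega_A=\{\sigma/A\le D\le A\sigma\},$$
on which $Y$ has about $D$ spare letters.

### 5.1. The surplus

Define the *surplus* of a lattice point, and the *threshold column*, by
$$S(i,j)=(n-j)-K(n-i),\qquad i^*=n-\frac{D}{K-1}.$$
The surplus compares the number of letters left in $Y$ with the number that a greedy embedding of the rest of $X$ would need.

Let $N$ be the number of defects after $c$, up to the site of $X_{n+1}$. On $E_n$, (3.3) gives $N=O(\eta)$. So every vertex $(i,j)$ of $\Pi$ from $\Pi_c$ onwards, with $i\le n$, satisfies
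$$j=i-D+O(\eta),\qquad S(i,j)=(K-1)(i-i^*)+O(\eta). \tag{5.2}$$

**Lemma 5.1.** *There is a constant $B=B(A)$ such that, with $i^+=\lceil i^*+B\eta\rceil$, the following holds on $E_n\cap\Omega_A$. From every vertex $v=(i,j)$ of $\Pi$ with $i^+\le i\le n$, there is a path to $(n,n)$ that matches all of $X(i,n]$. All its matches have surplus $S(v)+O(\eta)$.*

*Proof.* Put $\tilde j=j+N+1$. For $r\in(i,n]$ we have $\varphi(r)\le j+(r-i)+N<\tilde j+r-i$.

Embed $X(i,n]$ greedily into the letters after $Y_{\tilde j}$, and let $X_r$ be matched to $Y_{q_r}$. Since $q_r\ge\tilde j+r-i$, these pairs are upper. By (E3), and by (E2) with $k=0$,
$$q_r-\tilde j=K(r-i)+O(\sqrt{T\ln n}).$$
Thus $|S(r,q_r)-S(v)|\le B_0\eta$, where $B_0$ does not depend on $B$.

By (5.2), we can choose $B$ so that $S(v)\ge B_0\eta$ whenever $i\ge i^+$. Then $n-q_n=S(n,q_n)\ge0$, so the embedding fits into $Y(0,n]$. For $i=n$ there is nothing to match, and $j\le n$ because $S(v)\ge0$. ∎

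### 5.2. The $G$-event and the last contact

On $\Omega_A$ we have $m+9A\sigma\le i^+<n$. Let $i_1$ be the smallest index greater than $i^+$ such that $X_{i_1}$ is bad. We allow $i_1>n$. Put
$$W=\min\{D,\ (K-1)(i_1-i^*)\}.$$
Given $D$, the variable $i_1-i^+$ is geometric with parameter $\theta$.

Let $G_n$ be the event that $E_n\cap\Omega_A$ holds and that:

- all sites within $\ell$ of $c$ are clean;
- no other defect lies within $\ell$ sites of the site of $X_{i_1}$.

A block contains a defect with probability at most $2\theta$. Given $D$ and $i_1$, this remains true for every block after the $m$th other than block $i_1$. Block $i_1$ contains a $Y$-only site with conditional probability at most $\delta$. Therefore
$$P(\Omega_A\setminus G_n)\le P(E_n^c)+O(\theta\ell)\to0. \tag{5.3}$$

**Lemma 5.2.** *There is a constant $B'=B'(A)$ such that, on $G_n$, every optimal path $\Gamma$ from the origin to $(n,n)$ has the following properties.*

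*(a) It visits $\Pi_c$.*

*(b) Its last vertex $v=(i_0,j_0)$ on $\Pi$ satisfies $i^*-B'\eta\le i_0<i_1$.*

*(c) All its vertices after $v$ satisfy $-O(\eta)\le S\le W+O(\eta)$.*

*Proof.* By (5.2), the point $(n,n)$ lies above $\Pi$, and $d=n-\varphi(n)\le2A\sigma$. By Lemma 4.1, the last contact is at most $6A\sigma$ sites before the site of $X_n$. So it comes after $c$, and Lemma 4.2(a) gives (a).

Suppose that $i_0\ge i_1$, and let $b$ be the site of $X_{i_1}$. Then $\Gamma$ has consecutive contacts $a<b\le a'$, and $b$ is the only defect in $(a,a']$. Between $\Pi_a$ and $\Pi_{a'}$, the $X$-string is therefore either longer than the $Y$-string, or of the same length and different from it. In both cases $\Gamma$ leaves a letter of $X$ unmatched after $\Pi_a$.

On the other hand, we can follow $\Pi$ from $\Pi_a$ to $\Pi_{b-1}$, which lies in column $i_1-1\ge i^+$, and then apply Lemma 5.1. This matches every letter of $X$ after $\Pi_a$, contradicting optimality. Hence $i_0<i_1$.

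Next let $s=\max\{i^+-i_0,0\}$, and let $k$ be the number of letters of $X$ that $\Gamma$ leaves unmatched after $v$. Compare $\Gamma$ with the path that follows $\Pi$ from $v$ to column $i_0+s$ and then uses Lemma 5.1. By (3.3),
$$k=O(\theta s+\ln n).$$

All matches of $\Gamma$ after $v$ are upper, by Lemma 2.1. Any piece of $\Gamma$ after $v$ has $t+u\le3T$, and $S$ changes along it by $Kt-u$. So (E2) shows that $S$ increases along any such piece by at most
$$\rho=O\big(\sqrt{T(k+1)\ln n}\big)=O\big(\sqrt{s\eta}+\eta\big).$$

Since $S(n,n)=0$, we get $-S(v)\le\rho$. If $s>0$, then (5.2) gives $-S(v)\ge s-O(\eta)$. Thus $s=O(\sqrt{s\eta}+\eta)$, and so $s=O(\eta)$ and $\rho=O(\eta)$. This proves (b).

Finally, every vertex after $v$ satisfies $-\rho\le S\le S(v)+\rho$. Since $i_0\le\min\{i_1,n\}$, (5.2) gives $S(v)\le W+O(\eta)$. This proves (c). ∎

### 5.3. The distance between the extremal alignments

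We first record a simple lower bound. Write $L(\cdot\,;\cdot)$ for the length of an LCS. On $E_n$,
$$L\big(X(0,n];Y(0,n-s]\big)=L_n\quad\Longrightarrow\quad h_n\ge s-\ell. \tag{5.4}$$
Indeed, by (2.1), all points of $L$ then have second coordinate at most $n-s$. By (E4), the last pair of an optimal alignment can be moved into the last $\ell$ rows. So $H$ has a point in those rows.

Enlarge $B'$ so that $i^*-B'\eta\le i^+-\ell$. Let $G_n'$ be the event that $G_n$ holds and no letter $X_i$ with $i^*-B'\eta\le i\le i^+$ is bad. Conditioning on $D$ gives
$$P(G_n\setminus G_n')=O(\theta\eta). \tag{5.5}$$

**Proposition 5.1.**

*(a) On $G_n$, we have $h_n\le W+O(\eta)$.*

*(b) On $G_n'$, we have $h_n\ge W-O(\eta)$.*

*(c) On $G_n'$, there is a point of $H$ whose coordinates are both at most $n-\sigma/(4KA)$ and whose distance from $L$ is at least $W/(2K+2)-O(\eta)$.*

*Proof.* (a) Put $g(i)=\max\{i-D,\ n-K(n-i)\}$. Note that
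$$n-K(n-i)=i-D+(K-1)(i-i^*). \tag{5.6}$$
We claim that every vertex $(i,j)$ of an optimal path, from $\Pi_c$ onwards, satisfies
$$g(i)-W-O(\eta)\le j\le g(i)+O(\eta). \tag{5.7}$$

Up to the last contact, the path stays within $\ell$ of $\Pi$, so $j=i-D+O(\eta)$. There $i\le\min\{i_1,n\}$, and (5.6) gives $0\le g(i)-(i-D)\le W$.

After the last contact we have $i\ge i^*-B'\eta$. So $g(i)=n-K(n-i)+O(\eta)$, and (5.7) is Lemma 5.2(c). This proves the claim.

By comparison with following $\Pi$, an optimal path leaves at most $N$ letters of $X(m,n]$ unmatched. Hence, for each match after $\Pi_c$ of one optimal path, any other optimal path has a match after $\Pi_c$ at most $N$ columns away. The function $g$ is $K$-Lipschitz, so by (5.7) these two matches are within $W+O(\eta)$ of each other. The matches up to $\Pi_c$ are covered by Lemma 4.2(b).

(b) Take an optimal path, and let $v'$ be its last vertex on $\Pi$ with first coordinate at most $i^+$. By Lemmas 4.1 and 5.2(b), this coordinate is at least $i^*-B'\eta$. On $G_n'$, no letter of $X$ after $v'$ and before $X_{i_1}$ is bad.

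For $i^+\le i\le\min\{i_1-1,n\}$, build a path as follows. Keep the given path up to $v'$, follow $\Pi$ to column $i$, and continue as in Lemma 5.1. The new path matches every letter of $X$ after $v'$, so it is optimal.

Let $\Gamma^+$ and $\Gamma^-$ be the paths obtained for the smallest and the largest such $i$. By (5.2) and Lemma 5.1, the matches made after leaving $\Pi$ have surplus $O(\eta)$ on $\Gamma^+$ and $W+O(\eta)$ on $\Gamma^-$.

In particular, the last match of $\Gamma^-$ is $(n,\,n-W+O(\eta))$. If $i_1>n$, this match is $(n,\varphi(n))$ and $W=D$, so the statement remains true. Now apply (5.4).

(c) Put
$$f(i)=\max\big\{\max\{i,m\}-D,\ \ n-K(n-i)-W\big\}.$$
Every match $(i,j)$ of $\Gamma^-$ satisfies $j\le f(i)+O(\eta)$. Since $f$ is nondecreasing, (2.1) shows that the same holds for every point of $L$.

Let $r=\lceil i^*+W/(2K-2)\rceil$. If $r\le i^+$, then $W=O(\eta)$, and the first point of $H$ will do. Otherwise $\Gamma^+$ has a match $(r,j)$ with surplus $O(\eta)$. By (5.6),
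$$j-f(r)\ge W/2-O(\eta).$$
By (2.1), $H$ has a point $(r',j')$ with $r'\le r$ and $j'\ge j$. This point also satisfies $j'-f(r')\ge W/2-O(\eta)$. As $f$ is $K$-Lipschitz, its distance from $L$ is at least $W/(2K+2)-O(\eta)$.

It remains to bound its coordinates. Since $W\le D$, we have $r'\le n-D/(2K-2)+1$. The point lies after $\Pi_c$, so (5.7) gives $j'\le g(r')+O(\eta)\le r'+O(\eta)$. Both coordinates are therefore at most $n-\sigma/(4KA)$. ∎

## 6. Proofs of Theorems 1.1, 1.2 and 1.4

The assumptions of each of these theorems imply (5.1). In this section, $C$ denotes constants that do not depend on $A$.

The events $\{\varphi(n)<n\}$ and $\{\psi(n)<n\}$ are disjoint, and they are interchanged by exchanging $X$ and $Y$. By (2.2), each has probability tending to $1/2$. Also, $n-\varphi(n)-D$ has variance $2\delta T=o(\sigma^2)$. So, again by (2.2), the symmetric difference of $\{\varphi(n)<n\}$ and $\Omega_A$ has probability at most $C/A+o(1)$.

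Hence every event $F$ that is invariant under exchanging $X$ and $Y$ satisfies
$$|P(F)-2P(F\cap\Omega_A)|\le C/A+o(1), \tag{6.1}$$
where the error terms do not depend on $F$.

### Proof of Theorem 1.1

The assumptions give $\theta\eta\to0$, and therefore $\eta=o(s_n)$. By (5.3), (5.5) and Proposition 5.1, on $\Omega_A$ and outside an event of vanishing probability,
$$h_n=W+O(\eta)=W'+O(\eta),\qquad W':=\min\{D,\ (K-1)(i_1-i^+)\}.$$

Let $Q_n(x)=P\big(\min\{\sqrt2\,\sigma|\xi|,(K-1)\zeta/\theta\}>x\big)$. Given $D$, the variable $i_1-i^+$ is geometric with parameter $\theta\to0$. Together with (2.2) and $m/n\to1$, this gives
$$\sup_x\big|2P(W'>x,\ \Omega_A)-Q_n(x)\big|\le C/A+o(1). \tag{6.2}$$

The function $Q_n$ is Lipschitz with constant $C/s_n$. So shifting $x$ by $O(\eta)$ changes it by $o(1)$. By (6.1),
$$\limsup_n\,\sup_x|P(h_n>x)-Q_n(x)|\le C/A.$$
Let $A\to\infty$. ∎

### Proof of Theorem 1.2

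**The upper bound.** On $G_n$, Proposition 5.1(a) gives $h_n\le\min\{A\sigma,(K-1)(i_1-i^+)\}+O(\eta)$. Given $D$, the probability that $i_1-i^+>A/\theta$ is at most $e^{-A}+o(1)$. By (5.3) and (6.1), we have $h_n\le KAs_n+O(\eta)$ outside an event of probability at most $C/A+o(1)$. As $A$ is arbitrary, the bound follows.

**The lower bound.** We average over the number of spare letters. For $d\ge0$, put
$$\Lambda(d)=L\big(X(m,n];\ Y(\varphi(m),\varphi(m)+T+d\,]\big).$$
This is a nondecreasing integer-valued function of $d$, bounded by $T$. It is determined by the blocks after the $m$th, so it is independent of $D$.

Let $d_0=\lceil\sigma/(2A)\rceil$, and let
$$\mathcal J=\{d>d_0:\Lambda(d)>\Lambda(d-1)\}.$$
Consider the event $F_0=\{\varphi(n)-\varphi(m)\le T+d_0\}$. It is also determined by the blocks after the $m$th, and $P(F_0)\to1$ by Chebyshev's inequality.

On $F_0$, following $\Pi$ shows that $T-\Lambda(d_0)$ is at most the number of bad letters in $X(m,n]$. Since $|\mathcal J|\le T-\Lambda(d_0)$, we obtain
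$$E\big[|\mathcal J|\,\mathbf 1_{F_0}\big]\le\theta T.$$

Let $0<\varepsilon\le1/(4A)$ and $s=\lfloor\varepsilon s_n\rfloor$. On $\Omega_A$ we have $D-s\ge d_0$. If also $\Lambda(D)>\Lambda(D-s)$, then $D\in\mathcal J+\{0,\dots,s-1\}$. By independence and the second bound in (2.2),
$$P\big(\Omega_A,\ F_0,\ \Lambda(D)>\Lambda(D-s)\big)\le s\cdot\theta T\cdot C/\sigma\le CA\varepsilon .$$

On $G_n$, Lemma 5.2(a) gives $L_n=L\big(X(0,m];Y(0,\varphi(m)]\big)+\Lambda(D)$. If $\Lambda(D)=\Lambda(D-s)$, this value is already attained without the last $s$ letters of $Y$. Then $h_n\ge s-\ell$ by (5.4).

By (5.1), $\ell=o(s_n)$. So (5.3) and (6.1) yield
$$\limsup_nP(h_n<\varepsilon s_n/2)\le CA\varepsilon+C/A.$$
Let $\varepsilon\to0$ and then $A\to\infty$. ∎

### Proof of Theorem 1.4

Let $\tilde h$ be the largest distance to the other extremal alignment, taken over the points of $H$ and $L$ whose coordinates are both at most $n(1-\alpha_n)$. Then $h_o\ge\tilde h$, and $\tilde h$ is invariant under exchanging $X$ and $Y$.

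Since $n\alpha_n=o(\sigma)$, Proposition 5.1(c) gives $\tilde h\ge W'/(2K+2)-O(\eta)$ on $G_n'$. Here $\eta=o(s_n)$ and $P(\Omega_A\setminus G_n')\to0$. By (6.1), (6.2) and the Lipschitz bound on $Q_n$,
$$\limsup_nP(h_o<\varepsilon s_n)\le C\varepsilon+C/A.$$
Let $\varepsilon\to0$ and $A\to\infty$. ∎
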